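# The Sample Complexity of Auditing Scalar Behavior Scores under the ReLU Neural Net Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Richter et al. (2025) audit a language model by testing whether its behavior scores have moved by more than a tolerance $\epsilon$ in a neural net distance. We determine how many prompts the best sequential test needs, in the worst case, to detect a distance of $\epsilon+\Delta$. We consider scalar scores, a fixed significance level, small $\Delta$, and ReLU networks with unrestricted weights, large width $w$ and $L$ hidden layers. For $\epsilon=0$ we find the rate at every depth, up to logarithms. At $L=3$ it is $w^2\Delta^{-4/3}+w^{3/2}\Delta^{-2}$, attained by a new test. At $L\ge4$ it is $w^2L^2\Delta^{-2}$, for every $\epsilon\le1/2$ and even when the baseline is known. When $L$ lies between a universal constant and $w$, the rate is $\Theta(w^2L^2\Delta^{-2}\log w)$. In that range no test improves by more than a constant factor on comparing the two empirical distributions.

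## 1 Introduction

A behavioral shift audit compares the score distributions of a baseline model and a deployed model. The test of Richter et al. (2025) measures their difference by how well a neural network can separate them. Its appeal is its low cost: in their experiments, hundreds of prompts reveal a shift. Their theory gives no rate, and they leave open the effects of the architecture and the properties of the distance. So how few prompts could any test use, given the network that defines the distance?

Two situations arise. (1) *Unknown baseline*: the auditor has to sample both models. (2) *Known baseline*: certification has already established the baseline distribution, so only the deployed model is sampled. In both, estimating the distributions takes $O(d/\Delta^2)$ prompts, where $d$ is the VC dimension of the network class and $\Delta$ is the amount by which the shift exceeds the tolerance. One would expect testing to be much cheaper. A score is a single number, and on the line exact tests against unions of intervals are polynomially cheaper than estimation.

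We show that, for wide ReLU networks with unrestricted weights, this saving ends at a specific depth. Fix the depth and a small $\Delta$, and let the width grow. An exact test ($\epsilon=0$) can use a number of prompts sublinear in the number of parameters **if and only if there are at most two hidden layers**. A known baseline moves the threshold to three. From four layers on, the estimation bound is optimal in the width, depth and gap simultaneously, up to a logarithm.

The lower bounds rest on a construction: three layers of width $O(m)$ can compute a sign pattern on $m^3$ scores that looks random until about $m^2$ of them have been seen. The matching upper bound at depth three rests on a second observation. A suitable binning of the scores can be learned from a sample whose size depends on the VC dimension and not on the number of bins.

## 2 Related Work

**Neural net distances.** The distance goes back to Arora et al. (2017), and Ji and Liang (2018) study its estimation for norm-bounded networks. Pandeva et al. (2024) use networks in sequential tests, to which Richter et al. (2025) add a tolerance. Bun et al. (2026) study distribution testing against general classes of distinguishers. We know of no earlier matching testing rates in terms of width and depth.

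**Distribution testing on the line.** The closest results are those of Diakonikolas, Kane and Nikishkin (2015a; 2015b; 2017) for unions of $k$ intervals, stated in Section 3. Our rates for one and two layers, and our known-baseline upper bound for three, are short reductions to theirs. However, a class containing all unions of $k$ intervals has $d\ge2k$. Embedding their hard instances, or discrete instances on a shattered set, therefore gives a lower bound of order at most $d^{4/5}\Delta^{-6/5}+d^{1/2}\Delta^{-2}$. We reach $d\Delta^{-2}$.

**Techniques.** We use the random perturbations of Paninski (2008) and the heavy atoms of closeness-testing lower bounds (Chan et al., 2014; Diakonikolas and Kane, 2016). We replace their independent signs by parities of random tables, as in tabulation hashing (Pătraşcu and Thorup, 2012). Storing order $w^2$ values in two layers is a known device (Yun et al., 2019), as is bit extraction (Bartlett et al., 2019). Our binning procedure adapts the iterative reweighting of Chazelle and Welzl (1989).

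## 3 Preliminaries

**The distance.** Write $[m]=\{0,\dots,m-1\}$ and $\sigma(t)=\max(t,0)$. Let $\mathcal N_{w,L}$ be the functions $\mathbb R\to\mathbb R$ computed by fully connected ReLU networks with $L$ hidden layers of width $w$ and arbitrary real parameters. Fix $q\in(0,1/2)$, and let clip denote truncation to $[-1,1]$. The class
$$\Phi=\{c\cdot\mathrm{clip}(g): g\in\mathcal N_{w,L},\ |c|\le q\}$$
satisfies Assumption 1 of Richter et al. Their distance $\sup_{\phi\in\Phi}(\mathbb E_P\phi-\mathbb E_Q\phi)$ equals $2q\,\mathcal D(P,Q)$, where
$$\mathcal D(P,Q)=\sup_{A\in\mathcal C_{w,L}}|P(A)-Q(A)|,\qquad \mathcal C_{w,L}=\big\{\{x\in[0,1]:g(x)>0\}:g\in\mathcal N_{w,L}\big\}.$$
Indeed, $\mathrm{clip}(g)=-1+\int_{-1}^1\mathbf 1[g>t]\,dt$, and $\mathrm{clip}(Rg-1)\to2\cdot\mathbf 1[g>0]-1$ as $R\to\infty$. We work with $\mathcal D$.

Each layer splits an affine piece into at most $w+1$ pieces. Every member of $\mathcal C_{w,L}$ is therefore a union of at most $K=(w+1)^L$ intervals. The VC dimension of $\mathcal C_{w,L}$ is $d=O(w^2L^2\log(2wL))$ (Bartlett et al., 2019).

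**Sequential tests.** Prompts yield i.i.d. score pairs with marginals $P$ (baseline) and $Q$ (deployed) on $[0,1]$. The two scores in a pair may be dependent. A test is a possibly randomized stopping time $\gamma\ge1$, and stopping means rejection. Fix a level $\alpha\in(0,1/10]$. All constants, including those in $\gtrsim$ and $\asymp$, depend at most on $\alpha$.

**Definition 1 (Detection time).** Consider the tests with $\Pr(\gamma<\infty)\le\alpha$ whenever $\mathcal D(P,Q)\le\epsilon$. Let $T(\epsilon,\Delta)$ be the infimum, over these tests, of
$$\sup\{\mathbb E\gamma:\mathcal D(P,Q)\ge\epsilon+\Delta\}.$$
Define $T_{\rm known}\le T$ in the same way, allowing the test to depend on $P$.

**Results we use.** For a class of VC dimension $d\ge1$, under the usual measurability conventions, the following are standard (Devroye and Lugosi, 2001; Blumer et al., 1989).

- **(V1)** The empirical measure of $n$ samples satisfies $\mathbb E\sup_A|P_n(A)-P(A)|\lesssim\sqrt{d/n}$. For fixed points $x_1,\dots,x_n$ and independent uniform signs $\xi_i$, we have $\mathbb E\sup_A|\sum_{x_i\in A}\xi_i|\lesssim\sqrt{dn}$.
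- **(V2)** The class has at most $(en/d)^d$ traces on $n\ge d$ points. For $\eta\le1/2$, with probability $0.99$, a sample of size $O((d/\eta)\log(1/\eta))$ meets every member of mass greater than $\eta$.

Let $\mathcal A_k(P,Q)$ be the supremum of $|P(A)-Q(A)|$ over unions of at most $k$ intervals. This agrees up to constant factors with the distance used by Diakonikolas et al. For small $\Delta$, distinguishing $P=Q$ from $\mathcal A_k\ge\Delta$ with error probability $1/3$ has the following sample complexity.

- **(A1)** $\Theta(k^{1/2}\Delta^{-2})$ when $P$ is known, independently of the size of the domain (2015a).
- **(A2)** $\Theta(k^{4/5}\Delta^{-6/5}+k^{1/2}\Delta^{-2})$ when both univariate distributions are unknown (2015b, Theorem 1).
- **(A3)** $O\big((k^{2/3}\Delta^{-4/3}+k^{1/2}\Delta^{-2})\log^3(3+n/k)\big)$ when both are unknown but lie on a given ordered set of size $n$ (2017, Proposition 2.1).

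## 4 The Cost of Detecting Behavior Changes

### 4.1 Optimal Rates

Below, $\widetilde\Theta$ hides a power of $\log(wL/\Delta)$ in the upper bound only.

**Theorem 1.** *There are positive constants $w_0,L_0,\Delta_0,C$ such that the following hold for all $w\ge w_0$ and $0<\Delta\le\Delta_0$.*

*(a) The exact test has these detection times.*

| Hidden layers | $T(0,\Delta)$ | $T_{\rm known}(0,\Delta)$ |
|---|---|---|
| $L=1$ | $\Theta(w^{4/5}\Delta^{-6/5}+w^{1/2}\Delta^{-2})$ | $\Theta(w^{1/2}\Delta^{-2})$ |
| $L=2$ | $\Theta(w^{8/5}\Delta^{-6/5}+w\Delta^{-2})$ | $\Theta(w\Delta^{-2})$ |
| $L=3$ | $\widetilde\Theta(w^{2}\Delta^{-4/3}+w^{3/2}\Delta^{-2})$ | $\Theta(w^{3/2}\Delta^{-2})$ |
| $L\ge4$ | $\widetilde\Theta(w^2L^2\Delta^{-2})$ | $\widetilde\Theta(w^2L^2\Delta^{-2})$ |

*(b) The last row holds for every tolerance $\epsilon\in[0,1/2]$. If $L_0\le L\le w$, then for every such $\epsilon$,*
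$$T(\epsilon,\Delta)\asymp T_{\rm known}(\epsilon,\Delta)\asymp\frac{w^2L^2\log w}{\Delta^2}.$$

*(c) If $L=3$ and $C\Delta\sqrt{(\log w)/w}\le\epsilon\le1/2$, both detection times are $\widetilde\Theta(w^2\Delta^{-2})$.*

The proof is in Appendix A.5. Part (c) shows that at depth three, a tolerance that is a vanishing fraction of the gap already removes every polynomial saving over estimation.

### 4.2 Algorithm

At depth three, $K\asymp w^3$ is much larger than $d=O(w^2\log w)$. Neither parameter alone gives the right rate. For example, at $\Delta=w^{-1/2}$ both (V1) and (A2) give about $w^3$ prompts, whereas the optimum is about $w^{8/3}$. The following test uses both parameters.

Say that a set *cuts* a cell if the cell meets both the set and its complement.

**Algorithm 1 (Test with learned bins).** The input is a gap $\Delta$ and a class $\mathcal C$ of VC dimension $d$ whose members are unions of at most $K$ intervals. Put $\mu=(P+Q)/2$ and $\eta=\Delta/2500$.

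1. Draw the $O((d/\eta)\log(1/\eta))$ points of (V2) from $\mu$. Form $\mathcal F\subseteq\mathcal C$ by keeping one set for each trace on these points. Give every $F\in\mathcal F$ weight $1$.
2. For $t=1,\dots,n_2$, where $n_2=\lceil\eta^{-1}\log_2(2|\mathcal F|)\rceil$:
   - Form a measure $\nu_t$ by placing the normalized weight of each $F$ at each of its interval endpoints.
   - Choose a partition $\Pi_t$ of $[0,1]$ into $O(K/\eta)$ cells. Each cell is either a singleton or an open interval of $\nu_t$-mass at most $\eta$.
   - Draw a fresh point from $\mu$. Double the weight of every $F$ that cuts its cell.
3. Pick $J$ uniformly from $\{1,\dots,n_2\}$. Bin fresh samples from $P$ and $Q$ by $\Pi_J$. Apply (A3) with $k=K$, gap $\Delta/4$ and error probability $1/10$.

**Proposition 1.** *For any such class on $[0,1]$ and small $\Delta$, Algorithm 1 distinguishes $P=Q$ from $\sup_{A\in\mathcal C}|P(A)-Q(A)|\ge\Delta$ with error probability at most $1/3$. Its sample size is*
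$$O\left(\frac d\Delta\log\frac1\Delta+\Big(\frac{K^{2/3}}{\Delta^{4/3}}+\frac{K^{1/2}}{\Delta^2}\Big)\log^3\frac1\Delta\right).$$

The proof is in Appendix A.2.

## 5 Hard Instances

We place scores on the grid $x_z=(z+1)/(N+1)$, $z\in[N]$, and move mass according to a random sign pattern. The pattern must be computable by the network, so that the shift counts in $\mathcal D$. It must also have few low-order correlations, so that the shift is hard to see.

**Definition 2 (Spread pattern).** A random $f:[N]\to\{-1,1\}$ is *$D$-spread* if $\mathbb Ef(z)f(z')=0$ for $z\ne z'$ and
$$\sum_{S\subseteq[N],\,|S|=t}\Big(\mathbb E\prod_{z\in S}f(z)\Big)^2\le(N/D)^t\qquad\text{for every }t\ge1.$$
The class $\mathcal N_{w,L}$ *realizes* $f$ if, for every outcome of $f$, it contains a $g$ with $g(x_z)=f(z)$ for all $z$ and $g(0)<0<g(1)$.

We use two patterns, built from independent tables $\tau_1,\tau_2,\tau_3$ of uniform bits:
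$$f(i,j,k)=(-1)^{\tau_1(i,j)+\tau_2(j,k)+\tau_3(i,k)}\quad\text{on }[m]^3,\tag{1}$$
$$f(u,v)=(-1)^{\tau_1(u)+\tau_2(v)}\quad\text{on }[M]^2.\tag{2}$$

**Proposition 2.** *For large $w$, the class $\mathcal N_{w,L}$ realizes a $D$-spread pattern on $N$ points with*

- *$N\asymp w^3$ and $D\asymp w^2$, if $L=3$;*
- *$N=4D^2$ and $D\asymp w^2$, if $L\ge4$;*
- *$N=4D^2$ and $D\asymp w^2L^2\log w$, if $L\ge L_0$.*

The proof is in Appendix A.3. In the next two propositions, assume that $\mathcal N_{w,L}$ realizes a $D$-spread pattern on $N\ge400$ points and that $\Delta\le1/30$. Both are proved in Appendix A.4.

### 5.1 Exact Test, $\epsilon=0$

**Proposition 3.**

*(a) $T_{\rm known}(0,\Delta)\gtrsim\min(D,\sqrt N)\,\Delta^{-2}$.*

*(b) $T(0,\Delta)\gtrsim\min(N,\ N^{2/3}\Delta^{-4/3},\ D\Delta^{-2})$.*

Thus the classical lower bounds for an unstructured domain of size $N$ remain in force until the sample size reaches $D\Delta^{-2}$.

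### 5.2 Tolerance Test, $\epsilon>0$

**Proposition 4.** *Let $\epsilon\in[0,1/2]$.*

*(a) $T_{\rm known}(\epsilon,\Delta)\gtrsim\min(D,\sqrt N)\,\Delta^{-2}$.*

*(b) There is a constant $C_0$ such that $T_{\rm known}(\epsilon,\Delta)\gtrsim D\Delta^{-2}$ whenever $C_0\Delta\sqrt{d/N}\le\min(\epsilon,\Delta)$.*

In (b), the tolerance admits a shift with completely random signs into the null. The auditor must then detect the structure of $f$ itself.

## 6 Discussion

The network in a neural net distance determines which shifts an auditor promises to detect. Theorem 1 gives the worst-case price of that promise. With four or more hidden layers, no change to the betting score, training procedure or stopping rule can give a polynomial improvement over estimation.

These bounds concern worst-case shifts, so they are compatible with fast detection of the shifts seen in experiments. They also concern plain ReLU networks, whereas the implementation of Richter et al. includes layer normalization. Our constructions at depths three and four use weights of polynomial size and $O(w^4)$ score values. The lower bounds at depths one and two, and the one for growing depth, use much larger weights. Algorithm 1 is efficient in samples, and we make no claim about its running time.

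The remaining logarithmic gaps are open. We have also not determined the dependence on positive tolerance for $L\le2$, or for $L=3$ below the threshold in Theorem 1(c).

## A Deferred Derivations and Proofs

### A.1 Sequential and Fixed-Sample Tests

Suppose a test using $n$ independent samples from each distribution has error probabilities at most $1/3$. We obtain such samples by using different prompts for the two models. At stage $j\ge1$, take a majority over $O(j+\log(1/\alpha))$ fresh runs, so that the stage errs with probability at most $\alpha2^{-j}$. Stop at the first stage that rejects. This test has level $\alpha$, and its expected length under the alternative is $O(n)$.

Conversely, suppose a level-$\alpha$ test has $\mathbb E\gamma\le t$ throughout the alternative. By Markov's inequality, truncating it at $\lceil10t\rceil$ gives error probabilities at most $1/10$. It therefore suffices to prove all bounds for fixed-sample tests with independent samples.

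### A.2 Proof of Proposition 1

*The partitions exist.* The measure $\nu_t$ has finite support and total mass at most $2K$. Start with a mark at $0$ and sweep to the right. After a mark at $x$, mark the first $y$ with $\nu_t((x,y])>\eta$. Finally mark $1$. There are at most $2K/\eta+2$ marks. Take the marks and the open gaps between them as cells.

*Each set is doubled rarely.* A set that cuts a cell has an endpoint inside it, and singletons cannot be cut. The sets cutting any one cell thus hold at most an $\eta$ fraction of the weight. So the total weight grows by a factor of at most $1+\eta$ per step. If $F$ is doubled $m_F$ times, then $2^{m_F}\le|\mathcal F|(1+\eta)^{n_2}$, and hence
$$m_F\le\log_2|\mathcal F|+2\eta n_2\le3\eta n_2.$$

*The bins preserve the shift.* Under the alternative, fix $A\in\mathcal C$ with $|P(A)-Q(A)|\ge\Delta/2$. Let $F\in\mathcal F$ have the same trace as $A$. The class $\{A\triangle B:B\in\mathcal C\}$ has VC dimension $d$. By (V2), $\mu(A\triangle F)\le\eta$ with probability $0.99$.

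Condition on Step 1. Let $U_t$ be the union of the cells of $\Pi_t$ that $F$ cuts. Given the past, $F$ is doubled at step $t$ with probability $\mu(U_t)$. Therefore
$$\mathbb E\mu(U_J)=\mathbb Em_F/n_2\le3\eta,$$
and $\mu(U_J)\le300\eta$ with probability $0.99$.

Let $A'$ be the union of the cells of $\Pi_J$ that meet $F$. It consists of at most $K$ runs of consecutive cells, and $A'\triangle F\subseteq U_J$. With probability at least $0.98$,
$$|P(A')-Q(A')|\ge\Delta/2-2\mu(A\triangle A')\ge\Delta/2-602\eta\ge\Delta/4.$$
In that case Step 3 rejects with probability at least $0.9$. Under the null the binned distributions are equal, so it rejects with probability at most $0.1$.

*Sample size.* By (V2), $\log|\mathcal F|=O(d\log(1/\eta))$. Steps 1 and 2 thus use $O((d/\Delta)\log(1/\Delta))$ samples. Step 3 applies (A3) with $n/k=O(1/\Delta)$. ∎

### A.3 Proof of Proposition 2

**Pattern (2) is spread.** View $S\subseteq[M]^2$ as a bipartite graph. The expectation of $\prod_Sf$ is $1$ if all degrees are even, and $0$ otherwise. A nonempty even graph has at least four edges, so distinct signs are uncorrelated.

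An even graph with $t$ edges decomposes into cycles. List the vertices of each cycle, starting on the left side, concatenate the lists, and mark where each begins. This marked word of length $t$ determines the graph, so there are at most $(2M)^t$ such graphs. The pattern is therefore $D$-spread with $D=M/2$ and $N=M^2=4D^2$.

**Pattern (1) is spread.** The expectation of $\prod_Sf$ is $1$ if $S$ meets every axis-parallel line in an even number of points, and $0$ otherwise. Consider such a set of size $t\ge1$. Fixing any one coordinate gives a slice that is an even bipartite graph, so every nonempty slice has at least four points. Thus $t\ge4$, and each coordinate takes at most $h=\min(m,\lfloor t/4\rfloor)$ values on $S$.

We can specify $S$ by three choices:

- a product of three $h$-element sets containing it, in at most $(em/h)^{3h}$ ways;
- the sizes of its $h$ slices along the first coordinate, in at most $2^{t+h}$ ways;
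- the slices themselves, in at most $(2h)^t$ ways, by the count above.

Since $h\le m$ and $h\le t/4$, the number of sets is at most
$$e^{3h}2^{2t+h}(m/h)^{3h}h^t\le(e^{3/4}2^{9/4}m)^t\le(11m)^t.$$
The pattern is therefore $D$-spread with $N=m^3$ and $D=m^2/11$.

**Network operations.** On the grid, $z=(N+1)x-1$ is an integer in $[N]$. Call a function of $z$ *available* at a layer if, on the grid, it is an affine function of that layer's outputs. An available $s$ can be carried forward as $\sigma(s)-\sigma(-s)$. If $y$ is an available integer, $t$ is an integer and $R>2\max|s|$, then
$$s\,\mathbf 1[y\ge t]=\sigma\big(R(y-t+\tfrac12)+s\big)-\sigma\big(R(y-t+\tfrac12)\big).\tag{3}$$
Taking differences gives $s\,\mathbf 1[t\le y<t']$ with four units.

Suppose $y=iB+y'$ is available, where $i\in[m]$ and $y'\in[B]$, and so are $s_0,\dots,s_{m-1}$. By (3), one layer of $O(m)$ units makes available:

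- all indicators $\mathbf 1[i=u]$, and hence every function of $i$;
- the remainder $y'$;
- the selected value $s_i$.

Call this a *digit step*. Two digit steps with $B=1$ compute any function $\tau(i,j)$ of two available integers in $[m]$: first obtain all $s_u=\tau(i,u)$, and then select $s_j$.

**Three layers.** Write $z=im^2+jm+k$. The first layer is a digit step for $i$. The second is a digit step for $j$ with $s_u=\tau_1(i,u)$, and it also carries the indicators of $i$. Now $k$, $\tau_1(i,j)$, all functions of $i$ and all functions of $j$ are available. So is
$$y_u=4(k-u)+\tau_1(i,j)+\tau_2(j,u)+\tau_3(i,u)$$
for every $u\in[m]$. We have $y_u\in\{0,1,2,3\}$ exactly when $u=k$. Pattern (1) therefore equals
$$\sum_{u\in[m]}\sum_{v=0}^3(-1)^v\,\mathbf 1[y_u=v],\tag{4}$$
which a third layer computes with $O(m)$ units. Take $m\asymp w$.

**Four layers.** Take $M=m^2$ and let $z$ have base-$m$ digits $(i,j,k,l)$. Three digit steps make available $\tau_1(i,j)$, all functions of $k$, and $l$. Formula (4) with
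$$y_u=4(l-u)+\tau_1(i,j)+\tau_2(k,u)$$
gives pattern (2). Any further layers carry the result.

**Many layers.** Let $m=2^\kappa\asymp w$, let $r\ge1$, and take $M=m^2\kappa r^2$. Identify $[M]$ with the tuples $(i,j,e,k,l)\in[m]^2\times[\kappa]\times[r]^2$, so that $z\in[M^2]$ has ten mixed-radix digits. A digit of radix at most $m$ takes one layer to extract. A digit of radix $r$ takes $r$ layers of constant width, by accumulating $\sum_{u=1}^{r-1}\mathbf 1[y\ge uB]$ one term at a time.

To evaluate $\tau_1$, let $V_k(i,j)\in[m^r]$ be the integer whose $l$-th base-$m$ digit has $e$-th bit $\tau_1(i,j,e,k,l)$.

1. For each $u\in[r]$ in turn, compute $V_u(i,j)$ and add $V_u(i,j)\mathbf 1[k=u]$ to a running sum. This yields $V_k(i,j)$.
2. Extract its $r$ digits in turn, adding the $u$-th digit times $\mathbf 1[l=u]$ to a second sum. This yields digit $l$.
3. Compute bit $e$ of this digit, which is a function of two integers in $[m]$.

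Evaluate $\tau_2$ in the same way and combine the two bits. The width is $O(m)$ and the depth is at most $L_0r$, for a universal $L_0\ge4$. Taking $r=\lfloor L/L_0\rfloor$ gives $D=M/2\asymp w^2L^2\log w$.

**The endpoints.** In each construction, also carry $\sigma(-z)$ and $\sigma(z-N+1)$. Both vanish on the grid. They take the values $(1,0)$ at $x=0$ and $(0,1)$ at $x=1$. Adding suitable multiples to the output ensures $g(0)<0<g(1)$. ∎

### A.4 Proofs of Propositions 3 and 4

Let $A_f=\{x_z:f(z)=1\}$, $\bar f=N^{-1}\sum_zf(z)$ and $\beta=15\Delta\le1/2$. Since $\mathbb E\bar f^2=1/N$, we have $|\bar f|\le1/2$ with probability at least $0.99$.

**Adjusting the tolerance.** Fix $0\le\epsilon'\le\min(\epsilon,\Delta)$ and put $\theta=(\epsilon-\epsilon')/(1-\epsilon')\le1/2$. For $P,Q$ on the grid, define
$$\tilde P=(1-\theta)P+\theta\delta_0,\qquad\tilde Q=(1-\theta)Q+\theta\delta_1.$$
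If $\mathcal D(P,Q)\le\epsilon'$, then $\mathcal D(\tilde P,\tilde Q)\le\theta+(1-\theta)\epsilon'=\epsilon$. If $Q(A_f)-P(A_f)\ge3\Delta$, the network realizing $f$ gives
$$\mathcal D(\tilde P,\tilde Q)\ge\theta+3(1-\theta)\Delta=\epsilon+(1-\theta)(3\Delta-\epsilon')\ge\epsilon+\Delta.$$
Samples from $\tilde P,\tilde Q$ can be simulated from samples from $P,Q$. So suppose a test with $n\ge1$ samples from each distribution, and error probabilities at most $1/10$, distinguishes
$$\mathcal D(P,Q)\le\epsilon'\qquad\text{from}\qquad Q(A_f)-P(A_f)\ge3\Delta\ \text{ for some outcome }f.\tag{5}$$
Put $s=1000n$ and $\lambda=s/N$. It remains to bound $s$ from below.

**A second-moment inequality.** We will give null and alternative priors on intensities $(p_z,p'_z)_{z\in[N]}$, whose normalizations are $P$ and $Q$. Under each prior, with probability at least $0.96$, the corresponding hypothesis in (5) will hold and both total intensities will be at least $s/2$.

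Observe independent Poisson counts with these intensities. On the event just described, both total counts are at least $n$ with probability $0.99$. Ordering the points at random then supplies the samples that the test needs. The test thus distinguishes the two priors with error probabilities at most $0.15$. The two laws of the counts have total variation distance at least $0.7$, so their $\chi^2$ divergence exceeds $1$.

In every construction, the pairs of counts at different sites are i.i.d. with some law $\ell_0$ under the null. Under the alternative, given $f$, they are independent with laws $\ell_{f(z)}$. These laws will satisfy
$$\sum\frac{\ell_\zeta\ell_{\zeta'}}{\ell_0}=1+b+\zeta\zeta'a\qquad(\zeta,\zeta'\in\{-1,1\})\tag{6}$$
for some $a,b\ge0$. With $f'$ an independent copy of $f$,
$$1+\chi^2=\mathbb E\prod_z\big(1+b+af(z)f'(z)\big)\le e^{Nb}\sum_Sa^{|S|}\Big(\mathbb E\prod_{z\in S}f(z)\Big)^2\le e^{Nb}\sum_{t\ge0}\Big(\frac{Na}D\Big)^t.$$
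Since $\frac43e^{1/4}<2$, we conclude that
$$Nb>1/4\qquad\text{or}\qquad Na>D/4.\tag{7}$$

**Propositions 3(a) and 4(a).** Take $\epsilon'=0$ and $p_z=\lambda$, so that the baseline is fixed. Let $p'_z=\lambda$ under the null and $p'_z=\lambda(1+\beta f(z))$ under the alternative. The total intensities are at least $s/2$. When $|\bar f|\le1/2$,
$$Q(A_f)-P(A_f)=\frac{\beta(1-\bar f^2)}{2(1+\beta\bar f)}\ge\frac\beta4\ge3\Delta.$$
For Poisson laws, the left side of (6) is $\exp(\zeta\zeta'\lambda\beta^2)$. Hence $a=\sinh(\lambda\beta^2)$ and $b=\cosh(\lambda\beta^2)-1$.

If $\lambda\beta^2>1$, then $s>N\beta^{-2}$ and we are done. Otherwise $a\le2\lambda\beta^2$ and $b\le\lambda^2\beta^4$. Then (7) gives $s\beta^2>\min(\sqrt N/2,\,D/8)$.

**Proposition 4(b).** Keep the same baseline and alternative. Under the null, take $p'_z=\lambda(1+\beta\xi_z)$, with independent uniform signs $\xi_z$ of average $\bar\xi$. For every set $A$,
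$$Q(A)-P(A)=\frac\beta{1+\beta\bar\xi}\Big(\frac1N\sum_{x_z\in A}\xi_z-\bar\xi P(A)\Big).$$
By (V1) and Markov's inequality, $\mathcal D(P,Q)\le\epsilon':=C_0\Delta\sqrt{d/N}$ with probability $0.99$, for a suitable $C_0$. This $\epsilon'$ is admissible by assumption.

Now $\ell_0=(\ell_1+\ell_{-1})/2$, so (6) holds with $b=0$ and
$$a=\sum\frac{(\ell_1-\ell_{-1})^2}{2(\ell_1+\ell_{-1})}\le\sum\big(\sqrt{\ell_1}-\sqrt{\ell_{-1}}\big)^2=2-2e^{-\lambda(1-\sqrt{1-\beta^2})}\le2\lambda\beta^2.$$
Then (7) gives $s\beta^2>D/8$.

**Proposition 3(b).** Take $\epsilon'=0$. We may assume $s\le N$, so that $\lambda\le1$. Draw i.i.d. $H_z\sim\mathrm{Bernoulli}(\lambda)$, independently of $f$, and set
$$p_z=H_z+\beta\lambda(1-\zeta_z),\qquad p'_z=H_z+\beta\lambda(1+\zeta_z).$$
Here $\zeta_z=0$ under the null and $\zeta_z=f(z)$ under the alternative. By Chebyshev's inequality, $\Lambda=\sum_zH_z$ lies in $[s/2,2s]$ with probability at least $0.99$.

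Under the alternative, let $\Lambda_f=\sum_{f(z)=1}H_z$ and $u=\beta s/2$. When $|\bar f|\le1/2$, the intensity $p'-H$ has mass at least $u$ and lies on $A_f$. Likewise, $p-H$ has mass at least $u$ and lies off $A_f$. Therefore
$$Q(A_f)-P(A_f)\ge\frac{\Lambda_f+u}{\Lambda+u}-\frac{\Lambda_f}{\Lambda+u}\ge\frac\beta5=3\Delta.$$

With $y=H+\beta\lambda\le2$, the law of the counts at one site is
$$\ell_\zeta(i,j)=\frac{\mathbb E_H\big[e^{-2y}(y-\beta\lambda\zeta)^i(y+\beta\lambda\zeta)^j\big]}{i!\,j!},\qquad\zeta\in\{-1,0,1\}.$$
For $\zeta=\pm1$, write $\ell_\zeta=\ell_0+\zeta\ell^{\rm odd}+\ell^{\rm even}$, collecting the odd and the positive even powers of $\zeta$. Both corrections sum to zero. Under exchange of $i$ and $j$, $\ell^{\rm odd}$ is antisymmetric, while $\ell_0$ and $\ell^{\rm even}$ are symmetric. So (6) holds with
$$a=\sum(\ell^{\rm odd})^2/\ell_0,\qquad b=\sum(\ell^{\rm even})^2/\ell_0.$$

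The absolute values of the coefficients of $t\mapsto(y-t)^i(y+t)^j$ sum to at most $3^{i+j}$. Using this, and keeping only $H=1$ in $\ell_0$, gives
$$|\ell^{\rm odd}|\le\frac{\beta\lambda\,3^{i+j}}{i!\,j!},\qquad|\ell^{\rm even}|\le\frac{(\beta\lambda)^2\,3^{i+j}}{i!\,j!},\qquad\ell_0\ge\frac{\lambda e^{-4}}{i!\,j!}.$$
Summing over $i$ and $j$ yields $a\le e^{22}\beta^2\lambda$ and $b\le e^{22}\beta^4\lambda^3$. By (7), either $s\gtrsim N^{2/3}\beta^{-4/3}$ or $s\gtrsim D\beta^{-2}$. ∎

### A.5 Proof of Theorem 1

**One and two layers.** We have $\mathcal D\le\mathcal A_K$ with $K\asymp w^L$. By (A1) and (A2), it suffices to show $\mathcal D\ge\mathcal A_k$ for some $k\asymp w^L$.

By dominated convergence, we need only consider unions of half-open intervals. Their indicators have the form
$$\sum_{v\in[2k]}(-1)^v\,\mathbf 1[x\ge t_v],\qquad t_0\le\dots\le t_{2k-1}.$$
For each fixed $y$, the ramp $\sigma(Ry+1)-\sigma(Ry)$ equals $\mathbf 1[y\ge0]$ once $R$ is large. So one layer of $4k$ units converges pointwise to the indicator.

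For two layers, let $2k=m^2$ with $m\asymp w$ even, and index the endpoints lexicographically as $t_{u,v}$. Let $i(x)$ be the largest $u$ with $t_{u,0}\le x$, or $0$ if there is none. Every block other than $i(x)$ contributes zero, so the indicator equals $\sum_{v\in[m]}(-1)^v\mathbf 1[x\ge t_{i(x),v}]$. Moreover,
$$t_{i(x),v}=t_{0,v}+\sum_{u=1}^{m-1}(t_{u,v}-t_{u-1,v})\,\mathbf 1[x\ge t_{u,0}].$$
Replacing the steps by ramps gives two layers of width $O(m)$ that converge pointwise to the indicator. In both cases, thresholding at $1/2$ and applying dominated convergence gives $\mathcal D\ge\mathcal A_k$.

**Three layers, exact test.** Proposition 1, with $K=(w+1)^3$ and $d=O(w^2\log w)$, gives the upper bound on $T$. The upper bound on $T_{\rm known}$ is (A1) with $k=K$.

Propositions 2 and 3 give
$$T\ge T_{\rm known}\gtrsim w^{3/2}\Delta^{-2},\qquad T\gtrsim\min(w^3,\ w^2\Delta^{-4/3}).$$
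If the minimum is $w^3$, then $\Delta^{-4/3}\ge w$, which implies $w^{3/2}\Delta^{-2}\ge w^2\Delta^{-4/3}$. So in either case $T\gtrsim w^2\Delta^{-4/3}+w^{3/2}\Delta^{-2}$.

**The remaining cases.** For any tolerance, reject when $\mathcal D(P_n,Q_n)>\epsilon+\Delta/2$. By (V1), this gives
$$T(\epsilon,\Delta)\lesssim d\Delta^{-2}\lesssim w^2L^2\Delta^{-2}\log(2wL).$$

For $\epsilon\le1/2$, Propositions 2 and 4(a) give $T_{\rm known}\gtrsim w^2\Delta^{-2}$ when $4\le L<L_0$. They give $T_{\rm known}\gtrsim w^2L^2\Delta^{-2}\log w$ when $L\ge L_0$. Since $L_0$ is a constant, and $\log(2wL)\asymp\log w$ for $L\le w$, this proves the last row of (a) and all of (b).

Finally, at $L=3$ we have $\sqrt{d/N}\lesssim\sqrt{(\log w)/w}$. For large enough $C$ and $w_0$, the tolerances in (c) satisfy the condition of Proposition 4(b). That proposition gives $T_{\rm known}\gtrsim w^2\Delta^{-2}$, which proves (c). ∎
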